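# HOW MANY GRAPHS DOES PERSLAY NEED TO GENERALIZE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

PersLay maps the persistence diagram of a graph to a learned vector in $\mathbb R^q$, which a neural network then classifies. Its known generalization bounds need a sample size that is quadratic in a ratio $\rho$ of weight norms to margin, multiplied by a width of at least $q$. We show that neither factor is necessary. For ReLU networks of any depth and any $q$, PersLay and the first linear layer together cost $\widetilde O(\rho^\alpha)$ samples per neuron of that layer. Here $\alpha=1/2$ for silhouettes, $\alpha=2/3$ for landscapes, and $\alpha=4/5$ for the Gaussian and line transformations. For persistence images the cost is polylogarithmic in $\rho$. The later layers cost at most their number of parameters, up to logarithms. Our bound implies the earlier PAC-Bayes bound up to logarithms and has rate $1/m$ when the training margin loss vanishes. We prove that all three exponents are optimal. For the triangle transformation and for $k$-max aggregation, we also determine the dependence on the hidden width at small margins.

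## 1 INTRODUCTION

Persistent Homology (PH) summarizes a filtered graph by a multiset of points in the plane. PersLay (Carrière et al., 2020) is a trainable layer that vectorizes such multisets, with landscapes, silhouettes and persistence images as special cases.

The paper *How well does persistent homology generalize on graphs?*, cited below as [PHG], gave the first margin bound for this model. Its Theorem 1 bounds the generalization gap on $m$ samples by

$$\mathcal O\left(\sqrt{\frac{l^2h\ln(lh)\,Y^2+\gamma^{-2}\ln(lMm/\delta)}{m}}\right),\qquad Y=\frac{M|w|_2\,\beta^{l+1}}{\gamma}.\tag{1}$$

Here $l$ is the depth, $h\ge q$ is the largest width, $\gamma$ is the margin, $w$ collects the parameters, and $\beta$ bounds the layer norms. The constant $M$ depends on the PersLay layer.

The factor $Y^2$ looks unavoidable, since linear classifiers on a high-dimensional ball already need it. However, the coordinates of a PersLay embedding are samples of a single function of at most three variables. That function is Lipschitz and, in most cases, a difference of convex functions. We show that this structure changes the exponent.

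### 1.1 Our contributions

Theorem 1 bounds the gap for every depth, aggregator and point transformation covered by (1). Let $H$ be the largest width *other than* $q$. Ignoring logarithms, and fixing the bandwidth and range of the Gaussians, the theorem replaces

$$l^2\max\{q,H\}\,Y^2\qquad\text{by}\qquad H\,Y^{\alpha}+\min\{lH^2,\ l^2HY^2\}.$$

We have $\alpha\le4/5$ for ReLU and $\alpha\le6/5$ for arbitrary Lipschitz activations. A second form of the bound uses the path norm, and for two classes it lowers the factor $H$ in the first term to $H^{1-\alpha/2}$.

Theorem 2 gives lower bounds on explicit graphs. They match the exponents $1/2$, $2/3$ and $4/5$. For the triangle transformation and for $k$-max they also match the factor $H^{1-\alpha/2}$.

### 1.2 Related works

**Learning theory and PH.** The closest results are (1) and the compositional framework of Brilliantov et al. (2024), which also covers GNNs combined with PersLay. Both rest on the perturbation lemma of Neyshabur et al. (2018), and their complexity terms are quadratic in $1/\gamma$. Hacquard et al. (2023) bound the complexity of classifiers on measures. Bagchi et al. (2026) give margin bounds for linear readouts of a fixed diagram embedding.

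**Norm-based bounds.** The sample complexity in Bartlett et al. (2017) is also quadratic in the inverse margin. Golowich et al. (2018) and Shamir (2026) remove the width, with at least quadratic dependence on the inverse scale. Ledent et al. (2025) obtain smaller exponents by interpolating with parameter counting. They pay a power of the layer dimensions, which here include $q$. Our exponents carry no power of $q$.

**Convex hulls and zonoids.** Convex hulls of low-dimensional dictionaries have entropy exponent below 2 (Ball & Pajor, 1990), a fact that Koltchinskii et al. (2003) used in margin bounds. For ReLU ridge functions on $\mathbb R^d$ the exponent is $2d/(d+3)$. It comes from zonoid approximation (Bourgain et al., 1989; Matoušek, 1996; Bach, 2017; Siegel & Xu, 2021; Siegel, 2023). The line transformation with sum or mean gives such a dictionary, but the other PersLay layers do not. We reach the same exponent from convexity alone. The argument adapts the polytope approximation of Dudley (1974) and Bronshtein & Ivanov (1975), using the parametrization of Minty (1962).

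## 2 PRELIMINARIES

**PersLay.** A fixed filtration assigns to each graph $G\in\mathcal G$ a finite diagram $\mathcal D(G)\subset\mathbb R^2$. Write $x_+=\max\{x,0\}$. The triangle, Gaussian and line transformations are

$$\Lambda_p(t)=(p[2]-|t-p[1]|)_+,\qquad \Gamma_p(t)=e^{-|t-p|_2^2/2\tau^2},\qquad \Psi_p(t)=t[1]p[1]+t[2]p[2]+t[3],$$

with $t$ in $\mathbb R$, $\mathbb R^2$ and $\mathbb R^3$ respectively. Given one of them, $\varphi$, and a weight function $\omega_\theta$, set

$$F_G(t)=\mathrm{AGG}\{\!\{\omega_\theta(p)\varphi_p(t):p\in\mathcal D(G)\}\!\}.$$

The aggregator is the sum, the mean or the $k$th largest value ($k$-max). It returns 0 if there are too few points. The layer outputs $(F_G(t_j))_{j\le q}$, and $W^\varphi=(t_1,\dots,t_q)$ is learned.

**PersLay Classifier (PC).** With $W_i\in\mathbb R^{h_{i+1}\times h_i}$, $h_1=q$ and $h_{l+1}=K$, the class scores are

$$\mathrm{PC}_w(G)=W_l\psi_l\big(\cdots W_2\psi_2\big(W_1\psi_1\big((F_G(t_j))_{j\le q}\big)\big)\big).$$

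In (1), $\beta=\max\{\|W_1\|_2,\dots,\|W_l\|_2,|W^\varphi|_2+1\}$.

**Margin-based loss.** The margin of $f$ at $(G,y)$ is $f(G)[y]-\max_{j\ne y}f(G)[j]$. We write $L_{D,\gamma}(f)$ for the probability under $D$ that it is at most $\gamma$, and $L_{S,\gamma}(f)$ for the corresponding frequency in the sample $S$. As usual, suprema are assumed measurable.

**Nets and shattering.** Nets of function classes are taken in the supremum norm on a finite set of inputs. A class $\varepsilon$-*shatters* $x_1,\dots,x_n$ if there are levels $r_i$ such that each $y\in\{\pm1\}^n$ has a member $f$ with $y_i(f(x_i)-r_i)\ge\varepsilon$ for all $i$.

For $U\subset\mathbb R^n$, let $\mathrm{Rad}(U)=\mathbb E\sup_{u\in U}\langle\sigma,u\rangle$, where $\sigma$ has independent uniform signs. Applying a 1-Lipschitz function coordinatewise does not increase $\mathrm{Rad}$. This is the contraction inequality (Ledoux & Talagrand, 1991).

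**Lemma 1** (Alon et al., 1997). *There are absolute constants $c,C>0$ with the following property. Let $0<\varepsilon\le1$. If a class of $[-1,1]$-valued functions on $n$ points does not $c\varepsilon$-shatter any set of more than $v\ge1$ points, then it has an $\varepsilon$-net of log-cardinality at most $Cv\ln^2(2n/\varepsilon)$.*

The next lemma is a version of a result of Bartlett (1998). We prove it in the Appendix.

**Lemma 2.** *Suppose a class of maps $\mathcal G\to\mathbb R^K$ has a $\gamma/8$-net of size at most $\mathcal N$ on every $2m$ graphs. Put $\Delta=\ln(2m\mathcal N/\delta)/m$. With probability at least $1-\delta$, all its members satisfy $L_{D,0}\le L_{S,\gamma}+C(\sqrt{L_{S,\gamma}\Delta}+\Delta)$.*

## 3 GENERALIZATION BOUNDS

We first study one neuron of the first linear layer, then the whole classifier, and then lower bounds. Full proofs are in the Appendix.

### 3.1 THE COMPLEXITY OF ONE NEURON

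We use the assumptions of [PHG], in the form in which its proofs use them:

1. The sample consists of $m$ i.i.d. draws from $D$.
2. The activations act coordinatewise, are 1-Lipschitz, and vanish at 0.
3. Diagram points satisfy $|p|_2\le b$. For the sum, diagrams have at most $N$ points.
4. The weight function has parameters $\theta\in\mathbb R^{n_\omega}$, with $|\omega_\theta|\le1$ and $|\omega_\theta(p)-\omega_{\theta'}(p)|\le L_\omega|\theta-\theta'|_2$.

Let $A=N$ for the sum and $A=1$ otherwise. Define

$$B(t)=\begin{cases}Ab&\varphi=\Lambda\\ A&\varphi=\Gamma\\ A(b+1)(|t|_2+1/q)&\varphi=\Psi,\end{cases}\qquad X_G(t)=\frac{\psi_1(F_G(t))}{B(t)}\in[-1,1].$$

Let $R=\max\{1,|t_1|_2,\dots,|t_q|_2\}$. For fixed $\theta$, each neuron of the first linear layer computes a multiple of a function in

$$\mathcal H=\Big\{G\mapsto\sum_ju_jX_G(t_j):\ |u|_1\le1,\ |t_j|_2\le R\Big\},$$

where the sum may have any finite length.

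Call $\psi_1$ *regular* if its derivative has finite total variation $V$, as ReLU and tanh do. Call it *homogeneous* if $\psi_1(\lambda x)=\lambda\psi_1(x)$ for $\lambda\ge0$, as for ReLU, leaky ReLU and the identity.

Table 1: The cases of our bound. Any applicable row may be used, and cases 2, 5 and 6 together cover every model.

| Case | $\varphi$ | AGG | $\psi_1$ | $(d,\kappa)$ | $J$ | $\alpha$ |
|---|---|---|---|---|---|---|
| 1 | $\Lambda$ | sum, mean | regular | $(1,3/2)$ | $1$ | $1/2$ |
| 2 | $\Lambda$ | any | any | $(1,1)$ | $1$ | $2/3$ |
| 3 | $\Gamma$ | any | regular | $(2,3/2)$ | $(1+R/\tau)^2$ | $4/5$ |
| 4 | $\Psi$ | any | homogeneous | $(2,3/2)$ | $1$ | $4/5$ |
| 5 | $\Gamma$ | any | any | $(2,1)$ | $(1+R/\tau)^2$ | $1$ |
| 6 | $\Psi$ | any | any | $(3,1)$ | $\ln(eqR)$ | $6/5$ |
| 7 | $\Gamma$, with $\omega_\theta\ge0$ | sum, mean | homogeneous | $(2,1)$ | $(1+R/\tau)^2$ | polylog |

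Below, $c$ and $C$ denote positive constants that may change from line to line. They may depend on $V$ in cases 1 and 3, and on $k$ in cases 3 and 4. Otherwise they are absolute.

For $x\ge1$ set

$$v(x)=\min\{x^2,\ J^{1-\alpha/2}x^\alpha\},\qquad\alpha=\frac{2d}{d+2\kappa}.\tag{2}$$

In case 7 set instead $v(x)=\min\{x^2,J\ln^2(ex)\}$. For $x<1$ set $v(x)=1$.

**Definition.** A family of functions on $\mathcal G$ has *type* $(d,\kappa,J)$, where $d\le3$ and $\kappa\in\{1,3/2,2\}$, if there are at most $CJ$ *charts* $Z:\mathcal G\times U\to\mathbb R$, with $U\subset[-1,1]^d$, such that:

- Every member of the family equals $\lambda Z(\cdot,u)$ for some chart, some $u\in U$ and some $\lambda\in[0,1]$.
- Every $Z(G,\cdot)$ is bounded by $C$ and is $C$-Lipschitz.
- If $\kappa=3/2$, then $U$ is the cube and $Z(G,\cdot)$ is a difference of two convex $C$-Lipschitz functions.
- If $\kappa=2$, then $U$ is the cube and $Z(G,\cdot)$ has a $C$-Lipschitz gradient.

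**Lemma 3.** *In each case of Table 1, the family $\{G\mapsto X_G(t):|t|_2\le R\}$ has type $(d,\kappa,J)$.*

The next lemma explains the value $3/2$. A single convex function can have kinks, but a list of convex functions behaves, in mean square, as if it had one and a half derivatives.

**Lemma 4.** *Take a family of type $(d,\kappa,J)$, graphs $G_1,\dots,G_n$, and $0<r\le1$. There is a subspace $E\subset\mathbb R^n$ of dimension at most $CJr^{-d}$ such that every vector $(Z(G_i,u))_{i\le n}$ lies within Euclidean distance $C\sqrt n\,r^\kappa$ of $E$.*

**Lemma 5.** *Let $\mathcal H_n\subset\mathbb R^n$ be the closed absolutely convex hull of a family of type $(d,\kappa,J)$, restricted to $n$ graphs. Let $0<\eta\le1$.*

*(a) Every $U\subset\mathcal H_n$ of $\ell_\infty$-diameter at most $2\eta$ satisfies $\mathrm{Rad}(U)\le C\eta\sqrt{n\,v(1/\eta)\ln(2Jn/\eta)}$.*

*(b) $\mathcal H_n$ has an $\eta$-net of log-cardinality at most $Cv(1/\eta)\ln^3(2Jn/\eta)$.*

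*In case 7, both statements hold with the function $v$ of that case.*

### 3.2 MARGIN BOUNDS FOR CLASSIFICATION WITH PERSLAY

Let $\overline W_1=W_1\,\mathrm{diag}(B(t_1),\dots,B(t_q))$, and let $a\in\mathbb R^{h_2}$ list the $\ell_1$ norms of its rows. Put

$$s_1=\|\overline W_1\|_{\infty\to2},\quad f_1=|a|_2,\qquad s_i=\|W_i\|_2,\quad f_i=\|W_i\|_F\quad(i\ge2).$$

Our ratios of norms to margin are

$$\rho_i=\frac{f_i\prod_{j\ne i}s_j}{\gamma},\qquad\rho_*=\frac{\big|\,|W_l|\cdots|W_2|\,a\,\big|_\infty}{\gamma},$$

where $|W|$ is the entrywise absolute value. The numerator of $\rho_*$ is a path norm, and $\rho_*\le\rho_1$ when $l\le2$. All logarithms are collected in

$$\mathcal L=\ln\Big(3+m+l+K+J+R+L_\omega+|\theta|_2+\rho_*+\sum_i(\rho_i+|\ln s_i|)\Big).$$

**Theorem 1.** *Fix an architecture, an applicable case of Table 1, $\gamma>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $w$ with nonzero $W_1,\dots,W_l$ satisfies*

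$$L_{D,0}(\mathrm{PC}_w)\le L_{S,\gamma}(\mathrm{PC}_w)+C\sqrt{L_{S,\gamma}(\mathrm{PC}_w)\,\Delta}+C\Delta,$$

*where*

$$\Delta=\frac{(\min\{\mathcal C_1,\mathcal C_2\}+n_\omega)\mathcal L^3+\ln(1/\delta)}{m},$$

$$\mathcal C_1=h_2\min\{q,v(\rho_1)\}+\sum_{i=2}^lh_{i+1}\min\{h_i,l^2\rho_i^2\},$$

$$\mathcal C_2=h_2\,v\Big(\rho_*\sqrt{K/h_2}\Big)+\sum_{i=2}^lh_{i+1}h_i.$$

*In particular, the gap is at most $C\sqrt\Delta$.*

*Proof sketch.* For $\mathcal C_1$, we cover each neuron of the first linear layer by Lemma 5(b) and then cover the later layers in order. For $\mathcal C_2$, we cover those neurons more coarsely. Lemma 5(a) shows that the remaining freedom cannot shatter many points, so Lemma 1 completes the cover. $\square$

**Corollary 1.** *Let $Y$ be as in (1) and $H=\max\{h_2,\dots,h_{l+1}\}$. Then*

$$\mathcal C_1\le h_2\,v(Y)+\min\{lH^2,\ l^2HY^2\}.$$

*For $\gamma\le1$ and $n_\omega=O(h)$, Theorem 1 therefore implies (1) up to logarithmic factors.*

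The condition $n_\omega=O(h)$ is implicit in [PHG], whose Lemma 9 treats the perturbation of $\theta$ as an $h$-dimensional vector. The condition $\gamma\le1$ serves only to compare the confidence terms.

### 3.3 LOWER BOUNDS

Take ReLU activations, $K=2$, $\tau=1$, $b=50$, and any $N\ge2$. The diagram consists of the finite 0-dimensional pairs of a vertex filtration. Let $\alpha=1/2$ for $\Lambda$ with sum or mean, $\alpha=2/3$ for $\Lambda$ with $k$-max, and $\alpha=4/5$ for $\Gamma$ and $\Psi$.

We use $\omega\equiv1$, except for $\Gamma$ with sum or mean. There we use a fixed weight function taking both signs, as case 7 shows we must.

Let $\mathcal P(l,H,\rho)$ be the set of classifiers of depth $l$ with $h_2,\dots,h_{l+1}\le H$, arbitrary $q$, $R\le50$, and $\max\{\rho_1,\rho_*\}\le\rho$.

**Theorem 2.** *Let $\gamma>0$, $H\ge2$ and $\rho\ge CH^{1/2+1/\alpha}$. Assume one of the following:*

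*(a) $H=2$ and $l\ge1$;*

*(b) $l\ge2$, and either $\varphi=\Lambda$ or AGG is $k$-max.*

*Then there are $n\ge cH^{1-\alpha/2}\rho^\alpha$ graphs on which $\mathcal P(l,H,\rho)$ realizes every labeling with margin greater than $\gamma$. For every $m\ge n$:*

- *For some $D$, with probability at least $1/2$, a member has $L_{S,\gamma}=0$ and $L_{D,0}\ge n/(16m)$.*
- *For some $D$, with probability at least $1/16$, a member has $L_{D,0}-L_{S,\gamma}\ge\frac18\sqrt{n/m}$.*

### 3.4 DISCUSSION

**Optimality.** In the setting of Theorem 2 we have $H^2\le H^{1-\alpha/2}\rho^\alpha$, so $\mathcal C_2\le ClH^{1-\alpha/2}\rho^\alpha$. At each fixed depth, the two theorems thus match up to logarithms in $H$, $\rho$ and $m$. They match both with and without training errors.

**Influence of PersLay components.** Fix the later widths, the norms of the matrices $W_i$, and $J$. For $\Lambda$ and $\Gamma$, the bound (1) is at least of order $Aq/(\gamma\sqrt m)$. Ours is $\widetilde O\big((A\sqrt q/\gamma)^{\alpha/2}/\sqrt m\big)$. For summed triangles, for example, the dependence on the diagram size falls from $N$ to $N^{1/4}$, and the dependence on the embedding dimension falls from $q$ to $q^{1/8}$.

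**Persistence images.** The default model in the experiments of [PHG] uses Gaussians, mean aggregation, constant weights and ReLU. This is case 7. For fixed $J$ and fixed later widths, its complexity is polylogarithmic in $q$, in $1/\gamma$ and in the matrix norms.

## 4 CONCLUSION AND LIMITATIONS

The cost of learning a PersLay embedding is governed by the regularity of its point transformation and aggregator. With ReLU this cost is sublinear in the inverse margin, uniformly in $q$, and we have identified its optimal exponents.

We prove no lower bounds for cases 5–7, and we do not claim that the dependence on $J$, $k$ or the logarithms is optimal. The terms for the later layers come from standard arguments, and size-independent bounds may be smaller when those layers are very wide. As in [PHG], the filtration is fixed. We report no experiments.

## A OMITTED PROOFS: UPPER BOUNDS

**Proof of Lemma 2.** Draw a second sample $S'$ and fix a net on the union of the two samples. For a net element, let $e$ be the indicator that its margin is at most $\gamma/4$. If the element approximates $f$, then $e$ lies between the 0-margin loss and the $\gamma$-margin loss of $f$.

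Swap the $i$th points $z_i,z_i'$ of the two samples independently at random. For $0<\lambda\le1/2$,

$$\mathbb E\exp\big(\lambda[(1-\lambda)e(z_i')-(1+\lambda)e(z_i)]\big)\in\{1,\ e^{-2\lambda^2},\ e^{-\lambda^2}\cosh\lambda\},$$

and all three values are at most 1. Multiply over $i$, sum over the net, and apply Jensen's inequality to $S'$. This gives

$$\mathbb E\sup_f\exp\big(\lambda m[(1-\lambda)L_{D,0}(f)-(1+\lambda)L_{S,\gamma}(f)]\big)\le\mathcal N.$$

By Markov's inequality and a union bound, with probability at least $1-\delta$ we have $L_{D,0}\le(1+4\lambda)L_{S,\gamma}+2\Delta/\lambda$ for all $f$ and all $\lambda\in\{2^{-1},\dots,2^{-m}\}$. Choose $\lambda$ within a factor 2 of $\min\{1/2,\sqrt{\Delta/L_{S,\gamma}}\}$. $\square$

**Proof of Lemma 3.** Each map $\mathrm{AGG}/A$ is 1-Lipschitz in the supremum norm of its entries. We first give the charts.

*Triangle.* Since $X_G(t)=0$ for $|t|>2b$, the single chart $Z(G,u)=X_G(2bu)$ suffices. It is 2-Lipschitz.

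*Gaussian.* Cover the disc of radius $R$ by at most $J$ squares $t_0+\tau[-1,1]^2$, and set $Z(G,u)=X_G(t_0+\tau u)$. In the variable $u$, the gradient and the Hessian of $\Gamma_p$ have norm at most 1.

*Line, case 4.* By homogeneity, $X_G(t)=\lambda\,\psi_1(F_G(t/|t|_\infty))/(A(b+1))$, with $\lambda\in[0,1]$ independent of $G$. Use the six faces of $[-1,1]^3$ as charts.

*Line, case 6.* Use the ball of radius $1/q$ and the shells $r/2<|t|_2\le r$, where $r=2^i/q$ and $1\le i\le\lceil\log_2(qR)\rceil$. On a piece of outer radius $r$ we have $B(t)\ge A(b+1)r/2$. Both $B$ and $\psi_1\circ F_G$ are $A(b+1)$-Lipschitz, and $|X_G|\le1$. Hence $u\mapsto X_G(ru)$ is 4-Lipschitz on the rescaled piece.

It remains to check the convexity condition in cases 1, 3 and 4. Call a function *DC* if it is a difference of convex $C$-Lipschitz functions. We first show that the normalized $F_G$ is DC.

In case 1, $\Lambda_p=0$ if $p[2]\le0$, and otherwise

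$$\Lambda_p(t)=(t-p[1]+p[2])_++(t-p[1]-p[2])_+-2(t-p[1])_+.$$

Combinations whose coefficients have $\ell_1$ norm at most 1 remain DC.

In cases 3 and 4, each normalized term $\omega_\theta(p)\varphi_p$ equals $P_p-Q$, with $P_p$ convex and $C$-Lipschitz and with $Q$ independent of $p$. Indeed, take $Q=|u|_2^2/2$ in case 3 and $Q=0$ in case 4. This handles the sum and the mean.

For $k$-max, let $S_k=\max_{|I|=k}\sum_{p\in I}P_p$ and $S_0=0$. The function $S_k$ is convex and $Ck$-Lipschitz, and the $k$th largest term is $S_k-S_{k-1}-Q$.

Finally we apply the activation. Normalizing by a constant $B$ replaces $\psi_1$ by $\psi(x)=\psi_1(Bx)/B$, which has the same $V$. In case 4, $V\le2$. With $\mu=d\psi'$,

$$\psi(x)=\psi'(-\infty)x+\int[(x-y)_+-(-y)_+]\,d\mu(y),\qquad\|\mu\|_{TV}=V.$$

For $x=P-Q$, the integrand is $[\max\{P-y,Q\}-(-y)_+]-Q$. The bracket is convex, $C$-Lipschitz, and bounded uniformly in $y$. Integrating against the positive and negative parts of $\mu$ shows that $\psi(P-Q)$ is DC. $\square$

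**Proof of Lemma 4.** We partition each chart into at most $Cr^{-d}$ cells, on each of which $u\mapsto(Z(G_i,u))_i$ is within $C\sqrt n\,r^\kappa$ of an affine map. The range of an affine map spans at most $d+1$ dimensions, so the lemma follows.

For $\kappa=1$ or $2$, take cells of diameter at most $r$ and use constant or first-order Taylor approximations.

For $\kappa=3/2$, let $P_1,\dots,P_{2n}$ be the convex parts of the $n$ functions. At each $u$, choose subgradients $g_i(u)$ of norm at most $C$, and define

$$T(u)=u+\frac1{2n}\sum_ig_i(u).$$

The range of $T$ lies in a cube of side $C$. Split this cube into $Cr^{-d}$ sets of diameter at most $r$, and let the cells be their preimages.

For $u,u'$ in one cell, set $e_i=\langle g_i(u)-g_i(u'),u-u'\rangle$. Convexity gives

$$0\le P_i(u)-P_i(u')-\langle g_i(u'),u-u'\rangle\le e_i.$$

Expanding a square gives

$$r^2\ge|T(u)-T(u')|_2^2\ge|u-u'|_2^2+\frac1n\sum_ie_i.$$

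Thus $\max_ie_i\le Cr$ and $\sum_ie_i\le nr^2$, so $\sum_ie_i^2\le Cnr^3$. Fix one $u'$ in each cell and use the tangent maps there. $\square$

**Lemma 6.** *A closed symmetric convex set $U\subset\mathbb R^n$ that $\varepsilon$-shatters all $n$ coordinates contains $[-\varepsilon,\varepsilon]^n$.*

*Proof.* Given $z\in\mathbb R^n$ with sign vector $y$, let $u_y,u_{-y}\in U$ realize $y$ and $-y$. Then $(u_y-u_{-y})/2\in U$ has inner product at least $\varepsilon|z|_1$ with $z$. So the support function of $U$ dominates that of the cube. $\square$

**Proof of Lemma 5.** Write $v=v(1/\eta)$, and call the vectors $(Z(G_i,u))_i$ *atoms*. We claim that there is a subspace $E$ with

$$\dim E\le Cv,\qquad\mathrm{dist}(x,E)\le C\eta\sqrt{nv}\quad\text{for every atom }x.\tag{3}$$

If $v=\eta^{-2}$, take $E=\{0\}$. Otherwise, under (2) we have $J\eta^2\le1$. Apply Lemma 4 with $r=(J\eta^2)^{1/(d+2\kappa)}$, for which $Jr^{-d}=v$ and $r^\kappa=\eta\sqrt v$.

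In case 7, each $Z(G,\cdot)$ is a combination of unit-bandwidth Gaussians whose coefficients have $\ell_1$ norm at most 1. It extends holomorphically to the polydisc $|u[1]|,|u[2]|\le2$, where its modulus is at most $e^4$. By Cauchy's estimates, its Taylor polynomial of degree below $j$ in each variable has error at most $C2^{-j}$ on the square. Taking $j=\lceil\log_2(2/\eta)\rceil$ gives a subspace of dimension at most $Jj^2$. This proves (3).

(a) Let $\Pi$ be the orthogonal projection onto $E$, and fix $u_0\in U$. For $u\in U$,

$$\langle\sigma,u-u_0\rangle\le2\eta\sqrt n\,|\Pi\sigma|_2+2\sup_{x\text{ atom}}|\langle\sigma,(I-\Pi)x\rangle|.$$

The first term has expectation at most $2\eta\sqrt{n\dim E}$.

Since the charts are Lipschitz, the atoms contain an $(\eta/n)$-net of size $CJ(n/\eta)^3$. Passing to this net changes the supremum by at most $\eta$. By (3) and the maximal inequality for sub-Gaussian variables, the expected maximum over the net is at most $C\eta\sqrt{nv\ln(2Jn/\eta)}$.

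(b) Suppose $n_0$ coordinates are $c\eta$-shattered, where $c\le1$. By Lemma 6, the restriction of $\mathcal H_n$ to them contains a cube with $\mathrm{Rad}=c\eta n_0$. Part (a), applied to those $n_0$ graphs, gives $n_0\le Cv\ln(2Jn/\eta)$. Now rescale by a constant and apply Lemma 1. $\square$

**Proof of Theorem 1.**

*Step 1: fixing the norms.* Put $\rho_0=\prod_is_i/\gamma$. Since $s_i\le f_i$, we have $\rho_0\le\rho_i$. Every score has absolute value at most $\gamma\min\{\rho_0,\rho_*\}$. If this minimum is at most $1/2$, then $L_{S,\gamma}=1$ and the claim is trivial. Assume otherwise.

Round each $s_i$ up to an integer power of $e^{1/l}$. Round each $f_i$, as well as $R$, $1+|\theta|_2$ and $\rho_*$, up to an integer power of 2. Bars denote rounded values. Define $\bar\rho_i$ from $\bar s_j$ and $\bar f_i$, so that $\rho_i\le\bar\rho_i\le2e\rho_i$. Rounding changes the values of $J$ and $v$ by at most constant factors.

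The rounded values are specified by $2l+3$ integer exponents $z$. Each satisfies $\ln(2+|z|)\le C\mathcal L$; for $f_i$, use $1\le f_i/s_i=\rho_i/\rho_0\le2\rho_i$.

Consider the class of all classifiers whose quantities are at most these rounded values. Assign it the failure probability $\delta\prod_z(4+4z^2)^{-1}$. These probabilities sum to less than $\delta$, and they add at most $Cl\mathcal L$ to $\ln(1/\delta)$. This term is absorbed, because $\mathcal C_1,\mathcal C_2\ge l$.

By Lemma 2, it now suffices to construct $\gamma/8$-nets of this class on any $2m$ graphs, of log-cardinality $C(\mathcal C_j+n_\omega)\mathcal L^3$ for $j=1,2$.

*Step 2: fixing the weight function.* Replacing $\theta$ by $\theta'$ changes each $X_G(t)$ by at most $L_\omega|\theta-\theta'|_2$. It therefore changes the scores by at most $e\gamma\rho_0L_\omega|\theta-\theta'|_2$. A Euclidean net of log-cardinality $Cn_\omega\mathcal L$ lets us fix $\theta$ at an error of $\gamma/16$.

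The output of the first linear layer now has the form $z_1=(a_jg_j)_{j\le h_2}$, with $g_j\in\mathcal H$ and $|a|_2\le\bar f_1$. It also satisfies $|z_1|_2\le\bar s_1$.

*Step 3: the net for $\mathcal C_1$.* Put $\eta_1=1/(100\bar\rho_1)$ and $\eta_i=1/(100l\bar\rho_i)$ for $i\ge2$.

Approximate each $g_j$ within $\eta_1$. Lemma 5(b) does this at log-cardinality $Cv(\rho_1)\mathcal L^3$. Alternatively, discretizing its $q$ atoms and its coefficient vector costs $Cq\mathcal L$. Approximate $a$ within $\eta_1\bar f_1$ inside its Euclidean ball, at cost $Ch_2\mathcal L$. The resulting $\hat z_1$ has Euclidean error $\epsilon_1\le2\eta_1\bar f_1$ on each graph.

We cover the later layers in order, as in Bartlett et al. (2017), using a perceptron argument in the manner of Zhang (2002). Let $|u|_2\le1$, and let $x_1,\dots,x_{2m}$ lie in the unit ball. Start with $\hat u=0$. Whenever $|\langle u-\hat u,x_j\rangle|>\eta$, add $\pm\eta x_j$ to $\hat u$, with the sign of that inner product. Each step lowers $|u-\hat u|_2^2$ by at least $\eta^2$. So these linear functionals have an $\eta$-net of size at most $(4m+1)^{1/\eta^2}$. In dimension $h_i$, a volume argument also gives size $(3/\eta)^{h_i}$.

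Suppose $\hat z_{i-1}$ has been chosen, with error $\epsilon_{i-1}\le\prod_{j<i}\bar s_j$. Then $|\psi_i(\hat z_{i-1})|_2\le2\prod_{j<i}\bar s_j$. Approximate each normalized row of $W_i$ on these inputs, rescaled to the unit ball, with accuracy $\eta_i$. Approximate the vector of row norms within $\eta_i\bar f_i$. This costs $Ch_{i+1}\min\{h_i,l^2\rho_i^2\}\mathcal L$ and gives

$$\epsilon_i\le\bar s_i\epsilon_{i-1}+4\eta_i\bar f_i\prod_{j<i}\bar s_j.$$

By induction, $\epsilon_i\prod_{j>i}\bar s_j\le0.06\gamma$. Since $\prod_j\bar s_j>\gamma/2$, the hypothesis needed for the next layer holds. The final error is below $\gamma/16$, as required.

*Step 4: the net for $\mathcal C_2$.* Call $(a,W_2,\dots,W_l)$ the *head*, and put $\zeta=1/(32\sum_i\bar\rho_i)$. Among the heads that occur in the class, choose a net with Euclidean or Frobenius accuracy $\zeta\bar f_i$ in the $i$th component. Its log-cardinality is at most $C(h_2+\sum_{i\ge2}h_ih_{i+1})\mathcal L$.

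Replace $W_l,\dots,W_2,a$ by their approximations, in that order. Replacing the $i$th component changes the scores by at most $\zeta\bar\rho_i\gamma$. The total change is at most $\gamma/32$.

Put $\eta=\min\{1,\sqrt{h_2/K}/\bar\rho_*\}$ and $v=v(1/\eta)$. By Lemma 5(b), at a total cost of $Ch_2v\mathcal L^3$, we can confine each $g_j$ to a set $U_j\subset\mathcal H$ of diameter at most $2\eta$ on the $2m$ graphs.

Fix the head and the sets $U_j$. Let $\mathcal K$ be the class of scores, viewed as functions of $(G,y)$, obtained as each $g_j$ ranges over $U_j$. These functions are bounded by $\gamma\bar\rho_*$.

Take $n$ of the $2mK$ pairs $(G,y)$, of which $n_y$ have second entry $y$. For each $y$, apply contraction and the identity $\mathrm{Rad}(\sum_jc_jV_j)=\sum_j|c_j|\mathrm{Rad}(V_j)$ through the fixed head. The coefficients accumulated at the sets $U_j$ sum to at most $\gamma\bar\rho_*$. Lemma 5(a) then gives, on these $n$ pairs,

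$$\mathrm{Rad}(\mathcal K)\le\sum_yC\gamma\bar\rho_*\eta\sqrt{n_yv\mathcal L}\le C\gamma\bar\rho_*\eta\sqrt{Knv\mathcal L}\le C\gamma\sqrt{nh_2v\mathcal L}.$$

If the pairs are $c\gamma$-shattered, the left side is at least $c\gamma n$, so $n\le Ch_2v\mathcal L$. By Lemma 1, $\mathcal K$ has a $\gamma/32$-net of log-cardinality $Ch_2v\mathcal L^3$. Together with Step 2, the errors add up to $\gamma/8$. $\square$

**Proof of Corollary 1.** By Lemma 4 of [PHG], $M$ is at least $Ab\sqrt q$, $A\sqrt q$ and $A(b+1)$ for $\Lambda$, $\Gamma$ and $\Psi$ respectively. In each case $(\sum_jB(t_j)^2)^{1/2}\le M\beta$.

It follows that $f_1\le M\beta\|W_1\|_F$ and $s_1\le M\beta\|W_1\|_2$. Hence $\rho_i\le M\beta^l\|W_i\|_F/\gamma$ for every $i$, and $\sum_i\rho_i^2\le Y^2$. This proves the first claim.

If $Y\le1/2$, then $L_{S,\gamma}=1$ and there is nothing to prove. Otherwise $v(Y)\le4Y^2$, so $\mathcal C_1+n_\omega=O(l^2hY^2)$. Use cases 2, 5 and 6, whose constants are absolute. $\square$

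## B OMITTED PROOFS: LOWER BOUNDS

Every finite multiset of points with $p[1]<p[2]$ is the diagram of a tree. Take a root with filtration value below all the coordinates. For each $p$, attach a path with two further vertices, of values $p[2]$ and then $p[1]$. The component of the leaf is born at $p[1]$ and dies at $p[2]$. It therefore suffices to construct diagrams.

Repeating every point $k$ times turns $k$-max into the maximum. For the sum we use diagrams of one or two points, each repeated $N$ or $\lfloor N/2\rfloor$ times respectively. Then $F_G/A$ is the mean multiplied by a fixed number in $[2/3,1]$. So we need only treat the mean and the maximum.

Let $\mathcal H^\circ$ be the absolutely convex hull of the functions $G\mapsto F_G(t)_+/A$ with $|t|_2\le50$. On finitely many graphs it is compact, so it contains all integrals of these functions against signed measures of total variation at most 1. Since $B(t)\le CA$, each member is computed by a row of $\overline W_1$ of $\ell_1$ norm at most $C$.

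The next lemma adapts the Sobolev embedding for ReLU networks (Bach, 2017; Mao et al., 2024) to a restricted set of directions. Put $\Omega=[-1,1]\times[-2,2]$ and $\ell_x(z)=x_1+x_2z_1-z_2$.

**Lemma 7.** *For any signs $y_x$ indexed by $x\in\{1/n,2/n,\dots,1\}^2$, there is a signed measure $\nu$ on $\Omega$ with $\|\nu\|_{TV}\le Cn^{5/2}$ and $\int\ell_x(z)_+\,d\nu(z)=y_x$ for all $x$.*

*Proof.* Let $Q=[\pi,3\pi]\times[-\pi,\pi]$ and

$$P(\xi)=(2\pi)^{-2}\,\mathbf 1_Q(\xi)\sum_xy_xe^{-in\langle x,\xi\rangle}.$$

By orthogonality, $\int P(\xi)e^{in\langle x,\xi\rangle}d\xi=y_x$ and $\|P\|_2^2\le n^2$. Substituting $\xi=(r,rz_1)$ gives

$$y_x=\int_{-1}^1u_{z_1}(x_1+x_2z_1)\,dz_1,\qquad u_{z_1}(s)=\int_\pi^{3\pi}P(r,rz_1)e^{inrs}\,r\,dr.$$

For $j=0,1,2$, Plancherel's theorem gives

$$\int_{-1}^1\|u_{z_1}^{(j)}\|_{L^2(\mathbb R)}^2\,dz_1\le Cn^{2j-1}\|P\|_2^2\le Cn^5.$$

The argument $s=x_1+x_2z_1$ lies in $[-1,2]$. On that interval,

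$$u(s)=u(-1)[(s+2)_+-(s+1)_+]+u'(-1)(s+1)_++\int_{-1}^2(s-z_2)_+u''(z_2)\,dz_2.$$

The coefficients have total variation at most $C\sum_{j\le2}\|u^{(j)}\|_{L^2(\mathbb R)}$. Integrate over $z_1$, apply Cauchy–Schwarz, and take real parts. $\square$

**Lemma 8.** *For $0<\eta\le c$, there are $n_1\ge c\eta^{-\alpha}$ graphs on which $\mathcal H^\circ$ contains every function bounded by $\eta$. If $\varphi=\Lambda$ or AGG is $k$-max, there is also an array of graphs $(G_{xx'})_{x,x'\le n_1}$ on which $\mathcal H^\circ$ contains every function bounded by $\eta$ that depends on only one of the two indices.*

*Proof.* In each construction we take the largest $n$ that $\eta$ allows. Fixing one index of an array gives the first assertion.

*Triangle, mean.* Let $r=1/(4n)$, $c_j=-(2j-1)r$ and $p_j=(c_j,r)$ for $j\le2n$. Then $\Lambda_{p_j}(c_i)=r\mathbf 1\{i=j\}$. Give $G_{xx'}$ the diagram $\{p_x,p_{n+x'}\}$. A function of one index that is bounded by $\eta$ needs coefficients of $\ell_1$ norm at most $2n\eta/r=8n^2\eta$. So we can take $n\asymp\eta^{-1/2}$.

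*Triangle, maximum.* Let $n$ be a power of 2, and let $\mathsf H$ be an $n\times n$ Hadamard matrix whose first column is all ones. Use the diagram

$$\{p_j:\mathsf H_{xj}=1\}\cup\{p_{n+j}:\mathsf H_{x'j}=1\}.$$

Then $2F(c_j)-F(c_1)=r\mathsf H_{xj}$ for $j\le n$, and similarly for the second index. If $|u|_\infty\le\eta$, then $|\mathsf H^{-1}u|_1\le|u|_2\le\sqrt n\,\eta$. The coefficients thus have $\ell_1$ norm at most $12n^{3/2}\eta$, and we can take $n\asymp\eta^{-2/3}$.

*Line.* For $x$ in the grid of Lemma 7, use the single point $p_x=(x_1,x_2+10)$. With $t(z)=(1,z_1,-z_2-10z_1)$, we have $\Psi_{p_x}(t(z))=\ell_x(z)$. By Lemma 7 and convexity, $\mathcal H^\circ$ contains the cube of radius $cn^{-5/2}$ on these $n^2$ graphs. So $n_1=n^2\asymp\eta^{-4/5}$.

For the array, let $p'_x=(-5-x_1,x_2+10)$ and $t'(z)=(-1,z_1,-5-z_2-10z_1)$, so that $\Psi_{p'_x}(t'(z))=\ell_x(z)$. The cross terms $\Psi_{p'_x}(t(z))$ and $\Psi_{p_x}(t'(z))$ are negative on $\Omega$. After the maximum and the ReLU, the two points of $\{p_x,p'_{x'}\}$ therefore do not interfere.

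*Gaussian.* Use coordinates in the plane with origin at $(0,10)$. Let $o=(0,3)$, and let $p_x$ be the reflection of $o$ in the line $\ell_x=0$. Then $|p_x-o|_2\le6$ and

$$\Gamma_{p_x}(z)=\Gamma_o(z)\,e^{c_x\ell_x(z)},\qquad c_x=\frac{2(3-x_1)}{1+x_2^2}\in[2,6].$$

Use the diagram $\{o,p_x\}$. For the maximum, $F=\Gamma_oe^{c_x(\ell_x)_+}$. For the mean, let $\omega$ be $-1$ at $o$ and $1$ elsewhere, so that $F_+=\frac12\Gamma_o(e^{c_x(\ell_x)_+}-1)$. In both cases,

$$F_+=\lambda\,\Gamma_o\cdot\big(c_x(\ell_x)_++E_x\big),\qquad\lambda\in\{1/2,1\}.$$

The function $s\mapsto e^{s_+}-s_+$ has a locally Lipschitz derivative. So the remainders $\{x\mapsto E_x(z):z\in\Omega\}$ form a family of type $(2,2,1)$, whose exponent is $2/3$.

Set $\varepsilon=cn^{-5/2}$. For each sign vector $y$, Lemma 7 gives $\nu_y$ with $\|\nu_y\|_{TV}\le1$ and $\int(\ell_x)_+\,d\nu_y=\varepsilon y_x$. By Lemma 5(b), the vectors $(\int E_x\,d\nu_y)_x$ have an $\varepsilon$-net of log-cardinality $Cn^{5/3}\ln^3n=o(n^2)$. For large $n$, at least $2^{n^2/2}$ sign vectors therefore share one net point $r$.

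By the Sauer–Shelah lemma, these sign vectors realize all patterns on some set of at least $n^2/10$ coordinates. Each of them satisfies

$$y_x\Big(\int\big(c_x(\ell_x)_++E_x\big)\,d\nu_y-r_x\Big)\ge2\varepsilon-\varepsilon=\varepsilon.$$

Since $\Gamma_o\ge e^{-13}$ on $\Omega$, the measures $\nu_y/(\lambda\Gamma_o)$ have total variation at most $C$. Thus $\mathcal H^\circ$ shatters those coordinates at scale $c\varepsilon$. Lemma 6 gives the first assertion, with $n_1\asymp\eta^{-4/5}$.

For the array, add a copy of the construction translated by $(0,20)$. Every point of either parameter box is within distance 6 of its own copy of $o$, and at distance at least 8 from all diagram points of the other copy. So the maximum sees only its own copy.

In the original coordinates, all diagram points used above lie above the diagonal. All points and parameters have norm at most 50. $\square$

The last lemma is a standard weak form of Kashin's (1977) theorem.

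**Lemma 9.** *Let $h'=64n_2$. There is a matrix $\Sigma\in\{\pm1\}^{h'\times n_2}$ such that $\{\Sigma^\top z/h':|z|_\infty\le1\}$ contains the Euclidean ball of radius $1/4$.*

*Proof.* Draw $\Sigma$ uniformly. For a unit vector $u$, the inequality $\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}$ gives $\mathbb E|\Sigma u|_1\ge h'/\sqrt3$. By symmetrization and contraction,

$$\mathbb E\sup_{|u|_2=1}\big(\mathbb E|\Sigma u|_1-|\Sigma u|_1\big)\le2\sqrt{h'n_2}=h'/4.$$

So some $\Sigma$ satisfies $|\Sigma u|_1/h'\ge|u|_2/4$ for all $u$. The left side is the support function of the set in question. $\square$

**Proof of Theorem 2.** Identify the labels with $\pm1$. It suffices to produce an output $(f,-f)$ with $f=2\gamma y$ on the chosen graphs. Any further layers can be $2\times2$ identity matrices. They keep the margin at least $2\gamma$ and change neither $\rho_1$ nor $\rho_*$.

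(a) By Lemma 8, choose $g\in\mathcal H^\circ$ with $g=\eta y$, and put $f=2\gamma g/\eta$. Then $\rho_1,\rho_*\le C/\eta$. Take $\eta=C/\rho$.

(b) For $H<256$, use (a). Otherwise put $n_2=\lfloor H/256\rfloor$, $h'=64n_2$ and $\eta=C\sqrt H/\rho$. The assumption on $\rho$ ensures that Lemma 8 applies and that $n_1\ge n_2$. We use the graphs $G_{xx'}$ with $x\le n_1$ and $x'\le n_2$. Their number is $n_1n_2\ge cH^{1-\alpha/2}\rho^\alpha$.

Given labels $y_{xx'}$, Lemma 9 provides vectors $z^x\in[-1,1]^{h'}$ with

$$\frac1{h'}\sum_j\Sigma_{jx'}z^x_j=\frac{y_{xx'}}{4\sqrt{n_2}}.$$

By Lemma 8, choose $g_j,T_j\in\mathcal H^\circ$ with $g_j(G_{xx'})=\eta z_j^x$ and $T_j(G_{xx'})=\eta\Sigma_{jx'}$. Since $|g_j|\le|T_j|$ on these graphs,

$$\frac1{h'}\sum_j\left(\left|\frac{T_j+g_j}2\right|-\left|\frac{T_j-g_j}2\right|\right)=\frac1{h'}\sum_j\mathrm{sign}(T_j)\,g_j=\frac{\eta\,y_{xx'}}{4\sqrt{n_2}}.$$

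Because $|s|=s_++(-s)_+$, the left side is computed by $4h'\le H$ ReLU neurons. Their rows in $\overline W_1$ have $\ell_1$ norm at most $C$, and their output weights are $\pm1/h'$. Hence $f_1s_2$ and the path norm are both at most $C$.

Multiply $W_1$ by $8\gamma\sqrt{n_2}/\eta$. This gives $f=2\gamma y$ and $\rho_1,\rho_*\le C\sqrt{n_2}/\eta\le\rho$, provided the constant in the definition of $\eta$ is large enough.

It remains to deduce the two statistical statements from the $n\ge2$ shattered graphs.

For the first, label every graph $+1$. Put mass $1/(4m)$ on each of $n-1$ graphs and the remaining mass on the last one. By Markov's inequality, with probability at least $1/2$ the sample misses at least $(n-1)/2$ of the light graphs. A classifier that is wrong exactly on the missed graphs has $L_{S,\gamma}=0$ and $L_{D,0}\ge n/(16m)$.

For the second, draw the graph uniformly and the label independently and uniformly. Let $Z_x$ be the sum of the sample labels at graph $x$. The classifier that follows the sample majority on each graph has $L_{D,0}=1/2$, and its gap is $\Xi=\sum_x|Z_x|/(2m)$.

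For $m\ge n$, we have $\mathbb EZ_x^2=m/n$ and $\mathbb EZ_x^4\le4(m/n)^2$. Therefore $\mathbb E\Xi\ge\frac14\sqrt{n/m}$. By Cauchy–Schwarz, $\mathbb E\Xi^2\le n/(4m)$. The Paley–Zygmund inequality gives $\Xi\ge\frac18\sqrt{n/m}$ with probability at least $1/16$. $\square$
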